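# The Price of Coupling in Graphical Time Warping

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical time warping (GTW) jointly aligns $N$ pairs of curves of length $K$ whose warping paths are coupled by a graph with $M$ edges. Its input has size $O(NK+M)$, but its flow network has $\Theta((N+M)K^2)$ edges. Lower bounds for single pairs account for at most the term $NK^2$. In this paper, we show that the term $MK^2$ is intrinsic in two senses, in the worst case over graphs. Both hold for scalar curves, squared differences and one common reference curve.

First, under the combinatorial $k$-clique hypothesis, no exact algorithm that avoids fast matrix multiplication improves on $MK^2$ by a polynomial factor. This matches GTW with an almost-linear max flow solver, for every edge density and every polynomial relation between $N$ and $K$. Second, without any hypothesis, the number of alignments that are uniquely optimal for some value of the smoothness hyperparameter can be $\Omega(MK^2)$, which is the largest possible order.

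For unrestricted algorithms we prove a weaker time bound of $(MK)^{1-o(1)}$ under the NFA acceptance hypothesis. We also give a conditional barrier to deriving the full bound for dense graphs from the strong exponential time hypothesis.

## 1 Introduction

Many experiments record a large collection of time series, each a distorted copy of one reference signal. Dynamic time warping (DTW) estimates each distortion separately, in $O(K^2)$ time for curves of length $K$. Wang et al. [1] proposed graphical time warping (GTW) to estimate them together. The user supplies a structure graph on the $N$ curves, and each of its $M$ edges is charged for the area between two warping paths. Wang et al. showed that one minimum cut gives the global optimum.

This guarantee is expensive. The flow network contains a copy of the structure graph for each of the $\Theta(K^2)$ faces of the DTW grid. With almost-linear max flow [2], the running time is $((N+M)K^2)^{1+o(1)}$. A given alignment, however, can be evaluated in $O((N+M)K)$ time, and all copies of the structure graph are identical. One may therefore hope for an algorithm that is about as fast as $N$ separate runs of DTW. One may also hope that few alignments appear as the hyperparameter $\kappa$ varies, so that tuning could examine all of them.

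In this paper, we prove limits on both hopes. Our examples use a single reference curve, as do the two applications that motivate [1].

1. **Running time.** An exact algorithm that saves a polynomial factor over $MK^2$ yields a polynomial saving over exhaustive search for $k$-clique. Such savings are known only through fast matrix multiplication. Under the hypothesis that they require it, the exponent of GTW is optimal among algorithms that avoid it (Theorem 1).
2. **Unrestricted algorithms.** Under the NFA acceptance hypothesis, every exact algorithm needs $(MK)^{1-o(1)}$ time (Theorem 2). On dense graphs, optimality can be *verified* polynomially faster than $MK^2$, which is a conditional barrier to a tight bound from satisfiability (Theorem 3).
3. **Hyperparameter tuning.** The largest possible number of uniquely optimal alignments, over all $\kappa$, is $\Theta(MK^2)$ (Theorem 4).

The closest algorithmic work is BILCO [3], which uses the structure of the GTW network to solve it much faster in practice. The closest lower bounds are the quadratic bounds for DTW under the strong exponential time hypothesis (SETH) [4, 5], with recent work on small distances and on approximation [6, 7]. These concern a single pair, so applying them pair by pair cannot give more than $NK^2$. For a dense graph with $N=K$, that is $N^3$, whereas Theorem 1 gives $N^{4-o(1)}$ for combinatorial algorithms. Hardness results for averaging curves [8] concern a different problem, in which the reference is unknown. We know of no earlier lower bound for GTW that reflects the cost of the coupling.

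Several of our tools are borrowed. Grouping a clique into smaller cliques is due to Nešetřil and Poljak [9]. The clique hypothesis was used for parsing in [10], and cliques were reduced to all-pairs minimum cuts in [11]. The NFA hypothesis comes from [12]. Our intermediate labeling problem is of the kind solved by Ishikawa [13].

For parametric cuts, Carstensen [14] obtained exponentially many breakpoints using large weights, while monotone source and sink capacities give only linearly many in the number of nodes [16]. Our example follows the idea of [14, 15] of making one part of an instance repeat its behavior. The new requirement is to do so with an unweighted graph and only a constant number of edges per breakpoint.

## 2 Problem Formulation

We are given a reference curve $x$ and test curves $y_1,\dots,y_N$, all scalar and of length $K$. We are also given a simple unweighted graph $G$ on $[N]=\{1,\dots,N\}$ with $M$ edges. We write $\mathrm{cut}(S)$ for the number of edges with exactly one end in $S$.

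**Definition 1 – alignment cost.** A warping path $P_n$ joins the first and last corners of the $K\times K$ grid by steps $(1,0)$, $(0,1)$ and $(1,1)$. Columns index $x$ and rows index $y_n$. Its cost is
$$cost(P_n)=\sum_{(k_1,k_2)\in P_n}(x[k_1]-y_n[k_2])^2 .$$

**Definition 2 – joint objective.** An alignment is a tuple $P=(P_1,\dots,P_N)$. Let $dist(P_m,P_n)$ be the area between two paths. For $\kappa\ge0$, GTW minimizes
$$f_\kappa(P)=\sum_n cost(P_n)+\kappa\sum_{mn\in G}dist(P_m,P_n).\tag{1}$$

The diagonal steps divide the grid into $2(K-1)^2$ triangles of area $1/2$. If $S_\tau$ is the set of $n$ for which triangle $\tau$ lies below $P_n$, then
$$\sum_{mn\in G}dist(P_m,P_n)=\tfrac12\sum_\tau \mathrm{cut}(S_\tau).\tag{2}$$
The GTW network of [1] has a node $(n,\tau)$ for each curve and triangle. For each edge $mn$ it joins $(m,\tau)$ and $(n,\tau)$, with capacity $\kappa/2$ in our normalization. Its finite cuts correspond to alignments, and their capacities equal $f_\kappa$ up to an additive constant.

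**Definition 3 – size regime.** Fix $\mu\in[1,2]$ and $\gamma>0$. An instance has *size $T$ in regime $(\mu,\gamma)$* if
$$N\le T,\qquad M\le T^\mu,\qquad K\le T^\gamma,$$
and its samples and $\kappa$ are integers of $O(\log T)$ bits. Time is measured on a word RAM.

Max flow with $m$ edges and polynomially bounded integer capacities takes randomized time $m^{1+o(1)}$, without fast matrix multiplication [2]. Hence GTW takes time $T^{\mu+2\gamma+o(1)}$.

**Definition 4 – hypotheses.**

- *Combinatorial $k$-clique hypothesis* (see [10]). For every $k\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects a $k$-clique in a graph on $\nu$ vertices in time $O(\nu^{k-\varepsilon})$.
- *NFA acceptance hypothesis* [12], for a binary alphabet. Fix $\mu\in[1,2]$ and $\gamma,\varepsilon>0$. No algorithm decides in time $O(\nu^{\mu+\gamma-\varepsilon})$ whether a nondeterministic finite automaton with $\nu$ states and $O(\nu^\mu)$ transitions accepts a given word of length $O(\nu^\gamma)$.

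As is customary, "combinatorial" is an informal term meaning that fast matrix multiplication is not used. Our reductions are deterministic and apply to every algorithm.

## 3 Methods

In this section, we first construct curves from a labeling problem, then state an equivalence between the two, and finally prove it.

### 3.1 Curve construction

**Definition 5 – labeling problem.** An instance consists of a graph $G$, integers $R\le H$, and vectors $\mathbf u_{n,j},\mathbf v_h\in\mathbb Z^d$ for $n\in[N]$, $j\in[R]$ and $h\in[H]$. We call $j$ a *block*, $h$ a *label* and $d$ the *dimension*. Put $U_{n,j}(h)=\langle\mathbf u_{n,j},\mathbf v_h\rangle$. A labeling gives each vertex $n$ a sequence
$$1\le h_n(1)<\dots<h_n(R)\le H.$$
Its energy is
$$E_\theta(h)=\sum_{n,j}U_{n,j}(h_n(j))+\theta\sum_{mn\in G}\sum_j|h_m(j)-h_n(j)|.\tag{3}$$

For example, $\mathbf v_h=(1,h,\dots,h^{d-1})$ allows each $U_{n,j}$ to be any integer polynomial of degree less than $d$.

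Let the integer $B$ bound $\theta$ and the absolute values of all vector entries. Put $L=2d+2$. We use three large integers $Z$, $D$ and $F$, which will be chosen in this order. Define words of length $L-1$ by
$$\alpha_{n,j}=\big(Z,\ \mathbf u_{n,j}+(B+1)\mathbf 1,\ (B+1)\mathbf 1\big),\qquad 
\beta_h=\big(-Z,\ L^2\mathbf v_h,\ -L^2\mathbf v_h\big).$$
All entries of $\alpha_{n,j}$ are positive, and
$$\langle\alpha_{n,j},\beta_h\rangle=-Z^2+L^2U_{n,j}(h).\tag{4}$$
Indexing samples from zero, set
$$y_n=(0,\alpha_{n,1},0,\dots,0,\alpha_{n,R},0),\qquad \xi=(0,\beta_1,0,\dots,0,\beta_H,0),\qquad x=-D\mathbf 1-\xi .$$
Finally, append copies of $F$ to each curve until its length is $K=HL+2$. The reference receives exactly one copy.

### 3.2 Equivalent problem

**Lemma 1** The integers $Z,D,F$ can be chosen of magnitude $(NHdB)^{O(1)}$ so that the following holds for every $\theta\in[0,B]$. The optimal alignments for $\kappa=2\theta$ correspond bijectively to the optimal labelings, and
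$$\min f_{2\theta}=C+2L^2\min E_\theta ,$$
where $C$ does not depend on $\theta$. The curves and $C$ are computable in $O(NK+M)$ arithmetic operations.

### 3.3 Proof of equivalence

*Proof of Lemma 1.* Given $Z$ and $D$, choose $F$ so large that pairing it with any unpadded sample costs more than every alignment that avoids such pairs. Each path of an optimal alignment then passes through $(HL,RL)$, takes one diagonal step, and finishes vertically. This ending has zero cost and is common to all paths. We may therefore ignore the padding.

Summing over the nodes of a path gives
$$cost(P_n)=D^2|P_n|+2D\sum(\xi[k_1]+y_n[k_2])+\sum(\xi[k_1]+y_n[k_2])^2 .$$
Thus $f_{2\theta}$ is a quadratic in $D$ whose two leading coefficients are integers. Let $Y\ge1$ bound its two lower coefficients in absolute value, over all alignments and all $\theta\le B$. With $D=5Y$, minimizing $f_{2\theta}$ minimizes the three coefficients lexicographically.

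The first coefficient is least exactly when no path takes a vertical step. Every column is then visited once, so the sum of the $\xi$ terms is fixed. Every row is visited at least once. Moreover, $y_n$ is zero on rows divisible by $L$ and positive elsewhere. The second coefficient is therefore least exactly when horizontal steps occur only in rows divisible by $L$. Such paths exist because $R\le H$.

Such a path crosses from row $(j-1)L$ to row $jL$ along one diagonal segment. If that segment starts in column $c_j$, then
$$c_1\ge0,\qquad c_{j+1}\ge c_j+L,\qquad c_R\le(H-1)L,$$
and every such sequence determines one path. Up to a constant, its cost is
$$2\sum_j\sum_{r=1}^{L-1}\alpha_{n,j}[r]\,\xi[c_j+r].$$

If $c_j=(h-1)L$, the inner sum is given by (4). If $L$ does not divide $c_j$, the entries $Z$ and $-Z$ do not meet, and the inner sum has degree at most one in $Z$. All coefficients, and the area term, have polynomial bounds independent of $Z$. A polynomially large $Z$ therefore forces every $c_j$ to be a multiple of $L$.

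The remaining alignments correspond bijectively to labelings, through $c_j=(h_n(j)-1)L$. Within the strip of block $j$, which has height $L$, two paths are parallel at horizontal distance $L|h_m(j)-h_n(j)|$. Hence
$$dist(P_m,P_n)=L^2\sum_j|h_m(j)-h_n(j)|.$$
On these alignments $f_{2\theta}=C+2L^2E_\theta$. The constant $C$ is found by evaluating both sides at the labeling $h_n(j)=j$. ∎

We will also use directed constraints. To *orient* an edge as $m\to n$ in block $j$, add $h$ to $U_{m,j}(h)$ and subtract $h$ from $U_{n,j}(h)$. At $\theta=1$, the total contribution of that edge becomes
$$2\max\{h_m(j)-h_n(j),0\}.\tag{5}$$

**Lemma 2** At $\theta=1$, the graph can be made connected without changing the minimum energy, by adding one vertex, $N$ edges and one dimension.

*Proof.* Add a vertex $o$, with edges oriented $o\to n$ for every $n$ in every block. The new terms (5) are nonnegative. They all vanish when $h_o(j)=j$. ∎

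## 4 Results

### 4.1 A tight bound on running time

The network contains one copy of each edge of $G$ at each grid position. We make each combination of an edge, a block and a test label examine a different candidate clique.

**Lemma 3** Fix integers $r\ge0$ and $s,c\ge1$, and put $k=r+2s+2c$. Detecting a $k$-clique in a graph $\Gamma$ on $\nu$ vertices reduces to deciding whether $\min E_1<0$ for a labeling instance with
$$N\le\nu^{r+s},\qquad M\le\nu^{r+2s},\qquad H\le4\nu^c,\qquad d=\nu+1 .$$
The vector entries are $O(N)$, and the reduction takes time $O(\nu^{r+2s}+\nu^{r+s+c+1})$.

*Proof.* A vertex $n$ of $G$ is a pair of disjoint sets $(V_0,V_1)$, of sizes $r$ and $s$, whose union $X_n$ is a clique of $\Gamma$. Join $(V_0,V_1)$ and $(V_0,V_1')$ when $V_0\cup V_1\cup V_1'$ is a clique of size $r+2s$. Let $C_1,\dots,C_R$ be the $c$-cliques of $\Gamma$. If $N=0$ or $R=0$, there is no $k$-clique.

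For vertex sets $X$ and $Y$, let $\delta(X,Y)$ count the pairs in $X\times Y$ that are equal or nonadjacent. Put
$$\Delta(n,i,j)=\delta(X_n,C_i)+\delta(X_n,C_j)+\delta(C_j,C_i).$$
Then $\Gamma$ has a $k$-clique if and only if
$$\Delta(m,i,j)=\Delta(n,i,j)=0\quad\text{for some edge }mn\text{ and some }i,j.\tag{6}$$

Take $H=4R$. The labels $R+2i$, for $i\in[R]$, are *test* labels, and the others are *idle*. Set $U_{n,j}=0$ on idle labels, and
$$U_{n,j}(R+2i)=\deg(n)\,\big(\Delta(n,i,j)-1\big).$$
For fixed $n$ and $j$, this is an affine function of the indicator vector $\chi_{C_i}$. We may therefore take $\mathbf v_{R+2i}=(1,\chi_{C_i})$, and $\mathbf v_h=0$ on idle labels. Direct enumeration gives the stated bounds.

Given a labeling, let $\rho_{n,j}=1$ if $h_n(j)$ is a test label $R+2i$ with $\Delta(n,i,j)=0$. Otherwise let $\rho_{n,j}=0$. Since $U_{n,j}(h_n(j))\ge-\deg(n)\rho_{n,j}$,
$$E_1(h)\ge\sum_j\sum_{mn\in G}\big(|h_m(j)-h_n(j)|-\rho_{m,j}-\rho_{n,j}\big).\tag{7}$$
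We need a slightly stronger inequality to handle failed tests. For this purpose, double the weight of $\Delta$, so that the final definition is
$$U_{n,j}(R+2i)=\deg(n)\,\big(2\Delta(n,i,j)-1\big).$$
This leaves the dimension and the stated bounds unchanged. Redefine $\rho_{n,j}=-1$ when $h_n(j)$ is a test label with $\Delta\ge1$. We still have $U_{n,j}(h_n(j))\ge-\deg(n)\rho_{n,j}$, so (7) holds with these values.

Consider one summand of (7).

- If both labels are idle, it is nonnegative.
- If exactly one is a test label, the labels differ by at least one, so it is nonnegative.
- If they are distinct test labels, they differ by at least two, so it is nonnegative.
- If they are the same test label, it is negative only when $\rho_{m,j}=\rho_{n,j}=1$.

Thus negative energy implies (6).

Conversely, suppose (6) holds. In block $j$, give $m$ and $n$ the label $R+2i$, and give every other vertex the idle label $R+2i-1$. Give all vertices the label $j'$ in each block $j'<j$, and the label $3R+j'$ in each block $j'>j$. Inequality (7) is then an equality. Edge $mn$ in block $j$ contributes $-2$, and every other summand is zero. ∎

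**Theorem 1** Fix $\mu\in[1,2]$ and $\gamma,\varepsilon>0$. Suppose an algorithm computes $\min f_\kappa$ in time $O(T^{\mu+2\gamma-\varepsilon})$ in regime $(\mu,\gamma)$, even just for connected graphs and $\kappa=2$. Then, for some constant $k$, a combinatorial reduction and one call to this algorithm detect $k$-cliques in time $O(\nu^{k-1})$. Under the combinatorial $k$-clique hypothesis, no such algorithm is combinatorial.

*Proof.* For a large integer $z$, choose
$$s=\max\{1,\lfloor(\mu-1)z\rfloor\},\qquad r=z-s,\qquad c=\lfloor\gamma z\rfloor\ge1 .$$
Then $k=z+s+2c\ge(\mu+2\gamma)z-3$. Lemmas 3, 2 and 1 give a connected GTW instance with $\kappa=2$ and
$$N\le\nu^z+1,\qquad M\le2\nu^{\mu z+1},\qquad K=O(\nu^{\gamma z+1}).$$
Its optimum is less than $C$ exactly when $\Gamma$ has a $k$-clique. It is built in time $O(\nu^{z+s}+\nu^{z+c+1})=O(\nu^{k-1})$.

Put $t=\lceil2+2/\gamma\rceil$. For large $\nu$, the instance has size $T=\nu^{z+t}$. The exponent of $\nu$ in the assumed running time is
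$$(z+t)(\mu+2\gamma-\varepsilon)\le k+3+t(\mu+2\gamma)-\varepsilon z .$$
This is at most $k-1$ once $z$ is large enough. ∎

The bound also applies to algorithms that return an optimal alignment, because its value can be computed in $O((N+M)K)$ time.

### 4.2 Unrestricted algorithms

Matrix multiplication helps on the instances above because their tests can be evaluated together. The monotonicity of warping paths also lets each block depend on the previous one.

**Theorem 2** Fix $\mu\in(1,2]$ and $\gamma,\varepsilon>0$. Under the NFA acceptance hypothesis, no algorithm computes $\min f_\kappa$ in time $O(T^{\mu+\gamma-\varepsilon})$ in regime $(\mu,\gamma)$, even for connected graphs and $\kappa=2$.

*Proof.* Let $G$ consist of four copies $Q_{in},Q_0,Q_1,Q_{out}$ of the state set. Join $p_{in}$ to $q_a$ for each transition from $p$ to $q$ on letter $a$. Join $q_{out}$ to $q_0$, $q_1$ and $q_{in}$ for every state $q$.

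For the word $a_1\dots a_\ell$, put $R=3\ell$ and
$$(V_0,\dots,V_R)=(Q_{in},Q_{a_1},Q_{out},Q_{in},\dots,Q_{a_\ell},Q_{out},Q_{in}).$$
Call a walk *legal* if it begins at the start state in $V_0$ and its $j$th step ends in $V_j$. The word is accepted exactly when a legal walk of $R$ steps ends at an accepting state.

Take $H=3R+3$. In block $j$, allow the labels $\{3j,3j+1\}$ on $V_{j-1}$, the labels $\{3j,3j+3\}$ on $V_j$, and only $3j$ elsewhere. There are two exceptions. In block $1$, allow the start vertex only the label $4$. In block $R$, allow accepting vertices of $V_R$ only the label $3R$. Let $U_{n,j}(h)$ be the product of $(h-h')^2$ over the allowed labels $h'$.

In block $j$, orient the edges between $V_{j-1}$ and $V_j$ toward $V_j$. Every other edge has an end outside $V_{j-1}\cup V_j$; orient it away from such an end. By (5), the energy is nonnegative. It is zero exactly when all labels are allowed and no label decreases along an oriented edge.

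Call a vertex *on* in block $j$ if its label exceeds $3j$. Suppose the energy is zero and a vertex of $V_{j-1}$ is on in block $j$. Each of its neighbors in $V_j$ then has label $3j+3$. Since labels strictly increase with the block, that neighbor is also on in block $j+1$, if $j<R$. By induction, every legal walk of $R$ steps ends at a vertex that is on in block $R$. Such a vertex is not accepting, so the word is rejected.

Conversely, suppose the word is rejected. In block $j$, switch on exactly the ends of legal walks with $j-1$ or $j$ steps. All constraints hold, so the energy is zero.

The functions $U_{n,j}$ are polynomials of degree at most four. Lemmas 2 and 1 therefore give $K=O(\ell)$ and an instance of size $T=O(\nu)$. Only five pairs $(V_{j-1},V_j)$ are possible, so the orientation coefficients can be precomputed in $O(M)$ time. The whole reduction takes time $O(\nu^\mu+\nu^{1+\gamma})$, which is polynomially less than $\nu^{\mu+\gamma}$. ∎

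This bound exceeds $NK^2+M$ whenever the average degree is polynomially larger than $K$. It is natural to ask whether SETH gives the full bound $MK^2$ for all algorithms. The next result is an obstacle.

**Theorem 3** Fix $\gamma>0$ and put $\eta=\min\{\gamma,1\}/12$. In regime $(2,\gamma)$, the value $\min f_\kappa$ has a certificate that can be verified deterministically in time $O(T^{2+2\gamma-\eta})$.

*Proof.* We may assume $\kappa>0$. The certificate contains an optimal alignment $P^*$, which is evaluated in time $O(T^{2+\gamma})$. It remains to certify a matching lower bound.

For each triangle $\tau$ and edge $mn$, choose $z^\tau_{nm}=-z^\tau_{mn}\in[-1,1]$. Put $p^\tau_n=\sum_{m:mn\in G}z^\tau_{nm}$. Then $\mathrm{cut}(S)\ge\sum_{n\in S}p_n^\tau$ for every $S$. By (2),
$$\min f_\kappa\ge\Lambda(p):=\sum_n\min_{P_n}\Big(cost(P_n)+\frac\kappa2\sum_{\tau\text{ below }P_n}p_n^\tau\Big).\tag{8}$$
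Given $p$, dynamic programming computes $\Lambda(p)$ in $O(NK^2)$ time: each step is charged for the triangles beneath it, using prefix sums.

Equality in (8) is attainable. Take a maximum flow in the GTW network, and let $(\kappa/2)z^\tau_{nm}$ be its net flow from $(n,\tau)$ to $(m,\tau)$. The net flow across the cut of any alignment equals the maximum flow value. Bounding the flow on the non-coupling edges by their capacities gives $\min f_\kappa\le\Lambda(p)$.

Replace each $z^\tau$ by the vector of least Euclidean norm that has entries in $[-1,1]$ and gives the same $p^\tau$. The optimality conditions of this quadratic program provide potentials $\phi^\tau_n$ with
$$z^\tau_{nm}=\max\{-1,\min\{1,\phi^\tau_n-\phi^\tau_m\}\}.\tag{9}$$
Any gap greater than one between consecutive sorted potentials can be shrunk to one without changing (9). We may thus assume that all potentials lie in $[0,N]$. Rounding them to $O(\log T)$ bits changes $\Lambda$ by less than $1/2$.

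The certificate contains these rounded potentials. The verifier defines $z$ by (9) and checks that $\Lambda(p)>f_\kappa(P^*)-1/2$. This proves optimality, because $2f_\kappa$ is integral.

To compute $p$, we use the bucketing idea of Matoušek [18]. Put $g=\lceil T^\eta\rceil$. For each triangle, sort the vertices by potential and split them into at most $g$ consecutive buckets of size $O(T/g)$. For fixed $n$, expression (9) is affine in $\phi_m^\tau$ on all but at most two buckets. Sum over those two directly. For each other bucket, it suffices to know the number of neighbors of $n$ in it and the sum of their potentials.

These quantities are products of the adjacency matrix with at most $2g$ vectors per triangle. Process $g^{10}$ triangles at a time. Strassen's $O(q^{2.81})$ algorithm for $q\times q$ matrices [20], applied to blocks of side $2g^{11}=O(T)$, takes time $O(T^2g^{11\cdot0.81})=O(T^2g^9)$ per batch. There are $O(T^{2\gamma}/g^{10})$ batches. The other work takes $O(T^2/g+Tg+T\log T)$ time per triangle. The total is $O(T^{2+2\gamma}/g)$. ∎

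Carmosino et al. [19] showed that, under the nondeterministic version of SETH, a problem whose answers can be verified in time $O(T^a)$ has no deterministic fine-grained reduction from satisfiability establishing an exponent greater than $a$. Under that assumption, such reductions cannot prove the bound $MK^2$ for dense graphs.

### 4.3 A tight bound on hyperparameter tuning

We first build a counter with four digits. Each digit has a positive and a negative copy, which makes all interactions attractive and hence expressible by cuts.

Fix an integer $b\ge2$ and put $w_i=(9b^2)^{4-i}$ for $i\in[4]$. For $p,q\in\{-b,\dots,b\}^4$, define
$$\Phi(p,q)=\sum_iw_i(p_i^2+q_i^2)-2\sum_{l<i}w_ib^{i-l}(p_iq_l+q_ip_l),$$
$$\sigma(p,q)=\sum_i(9b)^{4-i}(q_i-p_i).$$
A *digit string* is a vector $e\in\{0,\dots,\lfloor b/8\rfloor\}^4$. There are at least $(b/8)^4$ digit strings. Put $\lambda_e=2\sum_le_lb^{4-l}$, which lies in $[0,b^4]$.

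**Lemma 4** The unique minimizer of $\Phi+\lambda_e\sigma$ is $(p,q)=(e,-e)$.

*Proof.* Let $\rho_i=\sum_{l>i}e_lb^{i-l}$, which lies in $[0,1/4]$. Then
$$\lambda_e(9b)^{4-i}=2w_i\Big(\sum_{l<i}e_lb^{i-l}+e_i+\rho_i\Big).$$
Write $p=e+u$ and $q=-e+v$. The objective minus its value at $(e,-e)$ equals
$$\sum_iw_i\big(u_i^2-2\rho_iu_i+v_i^2+2\rho_iv_i\big)-2\sum_{l<i}w_ib^{i-l}(p_iv_l+q_iu_l).$$
Let $A=\sum_lw_l(|u_l|+|v_l|)$. Since $u$ and $v$ are integral, the first sum is at least $A/2$. We also have $|p_i|,|q_i|\le b$, and $w_ib^{i-l+1}\le9^{l-i}w_l$ for $i>l$. The second term is therefore at most $2A\sum_{t\ge1}9^{-t}=A/4$ in absolute value. The difference is positive unless $u=v=0$. ∎

**Definition 6 – closed set.** A set of nodes in a directed graph is *closed* if no arc leaves it. For node weights $c$, we write $c(S)=\sum_{v\in S}c(v)$.

**Lemma 5** There is a weakly connected acyclic graph $J$ with $O(b^2)$ nodes and arcs, integer node weights $c$ and $\sigma$, and a positive integer $\Pi$, such that
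$$\sum_v|\sigma(v)|=O(b^4),\qquad \sum_v|c(v)|+\Pi\le b^{O(1)}.$$
Moreover, $c(S)+\lambda\sigma(S)$ has a unique minimizer among closed sets in each of these cases:

- for $\lambda\ge\Pi$, the empty set;
- for $\lambda\le-\Pi$, the set of all nodes;
- for $\lambda=\lambda_e$, a nonempty proper set, which is different for each digit string $e$.

*Proof.* Create a node for each bit $[p_i\ge t]$ and $[q_i\ge t]$, where $-b<t\le b$. For each variable, add an arc from threshold $t+1$ to threshold $t$. Closed sets now correspond to pairs $(p,q)$. Every function of one variable is affine in its bits. In particular, $\sigma(p,q)$ becomes a sum of node weights plus a constant, with total absolute weight $O(b^4)$.

Expanding the cross terms of $\Phi$ gives an affine part and $O(b^2)$ products of two bits, each with a negative coefficient. Following [17], create a node for each product, with arcs to its two bits. Its $c$-weight is the coefficient and its $\sigma$-weight is zero. An optimal closed set contains this node exactly when it contains both bits. Lemma 4 thus gives distinct unique minimizers at the values $\lambda_e$.

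Add a node $\bot$ that receives an arc from every old node, and a node $\top$ that sends an arc to every old node. Give each the $\sigma$-weight $1+\sum|\sigma(v)|$, summed over old nodes. Set $c(\top)=-c(\bot)$ to a polynomially large positive integer, so that every optimum for $0\le\lambda\le b^4$ contains $\bot$ and omits $\top$. This proves the third case.

Every nonempty closed set contains $\bot$, and every proper closed set omits $\top$. Hence the empty set uniquely minimizes $\sigma$, and the full set uniquely maximizes it. Since $\sigma$ is integral, $\Pi=1+2\sum_v|c(v)|$ gives the first two cases. ∎

**Theorem 4** In every instance, at most $2M(K-1)^2+1$ alignments are the unique optimum for some $\kappa$. Conversely, for all $M,K\ge2$, there is an instance with $O(\sqrt M)$ curves of length $O(K)$ and a connected graph with $O(M)$ edges, in which $\Omega(MK^2)$ alignments are the unique optimum for some $\kappa$. The samples and these values of $\kappa$ are integers of $O(\log(MK))$ bits.

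*Proof.* If two alignments have the same total area, the difference of their objectives does not depend on $\kappa$. At most one of them can then be a unique optimum. By (2), the total area is a multiple of $1/2$ between $0$ and $M(K-1)^2$. This proves the upper bound.

For the lower bound, take $b=\lceil M^{1/4}\rceil$ and the graph $J$ of Lemma 5.

*Turning $\sigma$ into a cut function.* For each node $v$ of $J$, put
$$r_v=\sigma(v)-\mathrm{indeg}(v)+\mathrm{outdeg}(v).$$
Replace $v$ by a directed cycle of length $3+\lceil|r_v|/b^2\rceil$. Replace each arc of $J$ by one arc between the corresponding cycles. Add two sets $I$ and $O$ of $b^2$ vertices each. If $r_v>0$, add $r_v$ distinct arcs from $O$ into the cycle of $v$. If $r_v<0$, add $|r_v|$ distinct arcs from that cycle into $I$. Delete unused vertices of $I$ and $O$.

Let $G$ be the underlying undirected graph. It is simple and connected. Since $\sum|r_v|=O(b^4)$, it has $O(b^2)$ vertices and $O(b^4)$ edges. Place $c(v)$ and $\sigma(v)$ on one vertex of the cycle of $v$, and give all other vertices zero weights. Define
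$$\Psi(S)=2\,\#\{\text{arcs leaving }S\}+|I\setminus S|+|O\cap S|.$$
The first term equals $\mathrm{cut}(S)+\sum_{n\in S}(\mathrm{outdeg}(n)-\mathrm{indeg}(n))$. Thus $\Psi-\mathrm{cut}$ is an affine function of the indicator of $S$.

The sets with $\Psi(S)=0$ correspond bijectively to closed sets of $J$. On these sets, an arc $v\to v'$ of $J$ contributes $[v'\in S]-[v\in S]$ to the cut. The arcs between $I\cup O$ and the cycle of $v$ contribute $r_v[v\in S]$ plus a constant. By the choice of $r_v$,
$$\mathrm{cut}(S)=\sigma(S)+\text{constant}\qquad\text{whenever }\Psi(S)=0.\tag{10}$$

*Placing one counter in each cell.* Take $R=K$ and $H=2R$. In any labeling, $h_n(j)-j$ lies in $\{0,\dots,R\}$ and is nondecreasing in $j$. For $(j,l)\in[R]^2$, put
$$S_{j,l}=\{n:h_n(j)-j\ge l\}.$$
Labelings correspond bijectively to families of sets that grow with $j$ and shrink with $l$. The coupling sum in (3) equals $\sum_{j,l}\mathrm{cut}(S_{j,l})$.

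Number cell $(j,l)$ by $\iota=jR-l$, which runs through $0,\dots,R^2-1$. Put $\Pi'=2(\Pi+b^4)$. For $0\le\lambda\le R^2\Pi'$, assign this cell the energy
$$F_\iota(S)=W\Psi(S)+c(S)+\lambda\,\mathrm{cut}(S)-\iota\Pi'\sigma(S).$$
Here $W$ is a polynomially bounded integer greater than twice the largest possible absolute value of the sum of the last three terms. Every minimizer of $F_\iota$ then has $\Psi=0$. By (10), minimizing $F_\iota$ is the problem of Lemma 5 with parameter $\lambda-\iota\Pi'$.

There are integers $g_n$, independent of $\iota$ and $\lambda$, such that
$$F_\iota(S)=(W+\lambda)\,\mathrm{cut}(S)+\sum_{n\in S}\big(g_n-\iota\Pi'\sigma(n)\big)+W|I|.$$
Up to a constant, the sum of all cell energies is therefore $E_{W+\lambda}$ with
$$U_{n,j}(j+t)=\big(g_n-jR\Pi'\sigma(n)\big)t+\Pi'\sigma(n)\frac{t(t+1)}2 .$$
This is an integer quadratic polynomial that does not depend on $\lambda$. We have obtained a single labeling instance of dimension three.

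*Counting the optima.* Choose a cell $\iota_0$ and a digit string $e$, and set $\lambda=\iota_0\Pi'+\lambda_e$. By Lemma 5, every cell has a unique minimizer. In terms of $J$, it is empty for $\iota<\iota_0$ and full for $\iota>\iota_0$. For $\iota=\iota_0$, it is the nonempty proper set determined by $e$.

These sets grow with $\iota$, so they grow with $j$ and shrink with $l$. They therefore form a labeling, which is the unique optimum. Different pairs $(\iota_0,e)$ give different labelings, and there are at least $R^2(b/8)^4=\Omega(MK^2)$ pairs.

Apply Lemma 1 with $B$ large enough to cover all values $\theta=W+\lambda$. It gives one set of curves of length $O(K)$ for which these labelings become the unique optimal alignments at $\kappa=2(W+\lambda)$. ∎

**Corollary 1** In these instances, as $\kappa$ increases, the average node of the GTW network changes sides of the minimum cut $\Omega(\sqrt M)$ times.

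*Proof.* There are $O(\sqrt M K^2)$ nodes. Each of the $\Omega(MK^2)$ changes of optimum moves at least one of them. ∎

## 5 Discussion

Our time bounds concern the exact optimum. By (2), replacing $G$ with a weighted graph that preserves all cuts within a factor $1\pm\varepsilon$ preserves $f_\kappa$ within the same factor. Such a graph with $O(N\log N/\varepsilon^2)$ edges can be sampled in near-linear time [21]. For fixed $\varepsilon$, a $(1+\varepsilon)$-approximate alignment therefore takes randomized time $(M+NK^2)^{1+o(1)}$. Under their hypotheses, Theorems 1 and 2 separate this task from global optimality on sufficiently dense graphs.

The results are worst-case over structure graphs. They make no claim about a particular graph, such as the fully connected one, and they leave room for the practical gains of [3]. Our samples have a polynomially large dynamic range, and the values of $\kappa$ in Theorem 4 may be very close in relative terms. That theorem limits exhaustive tuning, and does not show that a coarse search performs poorly.

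The exact exponent for unrestricted algorithms remains open. Theorem 3 shows that matrix multiplication can check an optimum on a dense graph in less time than it takes to list the edges of the GTW network. We do not know whether it can also find one that quickly.

## 6 Conclusion

In this paper, we embedded a labeling problem into GTW with scalar curves, squared differences and a common reference. Under the combinatorial $k$-clique hypothesis, the size of the network of Wang et al. gives the optimal worst-case exponent for exact combinatorial algorithms. Without any hypothesis, its number of coupling edges is also, up to a constant factor, the worst-case number of uniquely optimal alignments as the hyperparameter varies.
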